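# Compact formulations below the O(nm) bound for graph partitioning problems with small clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum-length partitions of a connected graph with $n$ nodes, $m$ edges and maximum degree $\Delta$ into clusters that satisfy a monotone set constraint. It is known that $O(nm)$ triangle inequalities give the same relaxation bound as all of them. We show that, if feasible clusters have at most $r$ nodes, the triangle inequalities can be replaced by a linear system of size $O(n^2+m\min\{n,\Delta r^6\log^8 n\})$ with additional continuous variables. The integer optimum is unchanged and the relaxation is at least as strong. Already for $r=5$ there are graphs on which this size is $O(n^2)$, whereas any selection of triangle inequalities that preserves the bound for all instances has size $\Omega(n^{7/3})$. For knapsack constraints and linearized capacity constraints with integer weights we also remove the term $n^2$. The resulting models give exactly the classical bound. Their size is $m$ times a polynomial in $\log n$, in the bit length of the weights, in the number of items that fit in a cluster and, for knapsack constraints only, in $\Delta$. The constructions are randomized.

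**Keywords:** Graph partitioning; Triangle inequality; Extended formulation; Hashing

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph with $V=\{1,\dots,n\}$, $n\ge2$, with $m$ edges and maximum degree $\Delta$. Each edge $e$ has a length $l_e\in\mathbb Z_+$. The graph partitioning problem with set constraints (GPP-SC), as studied by Nguyen, Minoux, Nguyen, Nguyen and Sirdey [1], asks for a partition of $V$ into clusters such that:

- the incidence vector $y^C$ of each cluster $C$ satisfies $\mathcal G(y^C)\le0$, for a given nondecreasing function $\mathcal G$;
- the total length of the edges between clusters is as small as possible.

Two special cases motivate this class.

(1) Under *knapsack constraints* (GPKC), the nodes have nonnegative weights and each cluster weighs at most $W$.

(2) Under *capacity constraints* (GPCC), the edges have nonnegative capacities, and the edges with at least one end in a given cluster have total capacity at most $W$. This case comes from SONET/SDH network design [2,3].

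The Node–Node model [4] describes partitions by one variable per pair of nodes and $\Theta(n^3)$ triangle inequalities. The main theorem of [1] states that at most $3m(n-2)$ of them suffice to preserve the value of the continuous relaxation. Formulations of size $O(nm)$ are also known for metric polyhedra [5]. For modularity maximization, Dinh and Thai keep a triangle inequality only if its middle node is adjacent to one of the other two [6], or lies in a chosen node cut between them [7]. Other reductions use chordal structure [8] or, in clique partitioning, the objective coefficients [9–11]. These works all proceed by selecting inequalities of the classical model. To our knowledge, $O(nm)$ is still the best general bound for GPP-SC.

We improve this bound when clusters are small. Suppose that every feasible cluster has at most $r$ nodes. Listing the connected clusters would take $n\Delta^{O(r)}$ variables, but our sizes are polynomial in $r$. We prove the following results.

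- For every monotone set constraint, a linear system of size $O(n^2+m\min\{n,\Delta r^6\log^8n\})$ can replace the triangle inequalities, with no loss in the integer model or in its relaxation (Theorem 3.7). No selection of triangle inequalities depending only on $G$ and $r$ achieves this (Proposition 3.9).
- If a factor $1-\varepsilon$ may be lost in the relaxation, size $O(n^2+mr^2\varepsilon^{-2}\log n)$ suffices for all degrees (Theorem 4.1).
- For GPKC and linearized GPCC with integer weights of $\omega$ bits, the classical bound is obtained exactly with total size $O(m\omega k^4\Delta^2\log^3n)$ and $O(m\omega k^4\log^3n)$ respectively. Here $k$ bounds the number of nodes, respectively edges, in any set of weight at most $W$ (Theorems 5.3 and 5.4).

The first size is always $O(nm)$. It is $o(nm)$ when $m/n\to\infty$ and $\Delta r^6\log^8n=o(n)$. When $m=O(n)$, the bound of [1] is already proportional to the number of pair variables, and the gain comes from the third result. We claim no improvement for large clusters.

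Several tools are borrowed. The shortest path completion is that of [1,6]. Two-level hashing is due to Fredman, Komlós and Szemerédi [12]. Perfect hash families are used in color coding [13], and Kaibel, Pashkovich and Theis [14] used them in extended formulations. Proposition 3.5 is the dual form of a sparse recovery estimate of Berinde et al. [15]. The main new step is to compress the distances from a node into a short label, in such a way that all the triangle inequalities along an edge still have a short exact certificate.

Section 2 recalls the Node–Node model. Section 3 contains the main result, and Section 4 its variant for arbitrary degrees. Section 5 treats GPKC and GPCC.

## 2. Basic 0/1 programming model for GPP-SC

Let $E_n$ be the set of pairs of distinct nodes. The variable $x_{uv}=x_{vu}$ equals 1 if $u$ and $v$ are in different clusters and 0 otherwise, and we put $x_{uu}=0$. As is needed for the relaxation in [1], $\mathcal G$ is taken to be defined and nondecreasing on $[0,1]^n$. Then $g_u(x)=\mathcal G\big((1-x_{uv})_{v\in V}\big)$ is nonincreasing in $x$. The model is

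$$
(\mathrm{IP})\quad\begin{cases}
\min\ \sum_{e\in E}l_ex_e\\
x_{uw}\le x_{uv}+x_{vw} & u,v,w\text{ distinct}\qquad(1)\\
g_u(x)\le0 & u\in V\qquad(2)\\
x\in\{0,1\}^{E_n}.
\end{cases}
$$

A bar over the name of a model denotes its continuous relaxation, and $\operatorname{val}$ denotes the infimum of the objective ($+\infty$ for an infeasible model). The *size* of a model is its number of variables and constraints, equations and bounds included. In Sections 3 and 4 the constraints (2) are kept unchanged, and the cost of linearizing them is not counted. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

Given $x_E\in[0,1]^E$, let $d_x(u,v)$ be the shortest path distance in $G$ for the edge weights $x_E$. For $\alpha\ge1$ put

$$x^{(\alpha)}_{uv}=\min\{1,\alpha\,d_x(u,v)\}.$$

**Proposition 2.1.** *The point $x^{(\alpha)}$ satisfies (1), and $x^{(\alpha)}_e\le\alpha x_e$ for $e\in E$. If $x_E$ is binary, then $x^{(\alpha)}=x^{(1)}$ and this point is binary.*

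**Proof.** Scaling and truncation preserve the triangle inequalities, and $d_x(u,v)\le x_{uv}$ on edges. If $x_E$ is binary, then $d_x$ is integer valued. □

## 3. Compressed 0/1 programming model for GPP-SC

For a family $\mathcal K$ of subsets of $V$, let $\operatorname{span}\mathcal K$ and $\operatorname{cone}\mathcal K$ be the sets of linear and of nonnegative combinations of the indicator functions $\mathbf 1_S$, $S\in\mathcal K$. We only use families whose cone contains the constant function 1. By Gaussian elimination, choose $V_0\subseteq V$ with $|V_0|\le|\mathcal K|$ such that a function of $\operatorname{span}\mathcal K$ vanishing on $V_0$ vanishes everywhere.

We introduce free variables $z_{vS}$ for $v\in V$ and $S\in\mathcal K$, and use the abbreviation

$$f_v(u)=\sum_{S\in\mathcal K:\,u\in S}z_{vS}.$$

The function $f_v$ is the *label* of $v$. With $\vec E$ denoting the set of both orientations of all edges, the compressed model is

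$$
(\mathrm{CIP})\quad\begin{cases}
\min\ \sum_{e\in E}l_ex_e\\
f_v(v)=0 & v\in V\qquad(3)\\
x_{vw}+f_v(u)-f_w(u)=\sum_{S\in\mathcal K:\,u\in S}\lambda_{vwS} & (v,w)\in\vec E,\ u\in V_0\qquad(4)\\
x_{uv}\le f_v(u) & u<v\qquad(5)\\
g_u(x)\le0 & u\in V\\
\lambda\ge0,\quad x\in[0,1]^{E_n},\quad x_E\in\{0,1\}^E.
\end{cases}
$$

Its size is $O(n^2+m|\mathcal K|)$.

**Proposition 3.1.** *Constraints (3), (4) and $\lambda\ge0$ imply $f_v(u)\le d_x(u,v)$ for all $u,v\in V$.*

**Proof.** As functions of $u$, both sides of (4) belong to $\operatorname{span}\mathcal K$. Hence (4) holds for every $u\in V$, and so $f_w(u)\le f_v(u)+x_{vw}$. Sum these inequalities along a shortest path starting at $u$, and use $f_u(u)=0$. □

The difficulty is to choose a small $\mathcal K$ that excludes no feasible partition. Call two distinct clusters *adjacent* if an edge joins them. The main lemma is the following.

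**Lemma 3.2.** *For all $n$ and $1\le\Delta,r\le n$ there is a family $\mathcal K$ of $O(\min\{n,\Delta r^6\log^8n\})$ sets, with $1\in\operatorname{cone}\mathcal K$, that has the following property. For every graph on $V$ of maximum degree at most $\Delta$ and every partition of $V$ into clusters $C$ of at most $r$ nodes, there are functions $F_C\in\operatorname{span}\mathcal K$ such that:*

*(i) $F_C=0$ on $C$ and $F_C\ge1$ outside $C$;*

*(ii) $1+F_C-F_{C'}\in\operatorname{cone}\mathcal K$ whenever $C$ and $C'$ are adjacent.*

*A randomized polynomial-time algorithm produces such a family with probability $1-O(n^{-2})$.*

Conditions (i) and (ii) force $F_C$ to equal 1 on the clusters adjacent to $C$. These contain at most $r^2\Delta$ nodes. Elsewhere $F_C$ may exceed 1, and this freedom makes compression possible.

The construction uses two standard kinds of hash families. We write $\mathbb E_h$ for the average over a list $\mathcal H$ of maps defined on $V$. The list is *$(s,\theta)$-expanding* if

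$$\mathbb E_h|h(X)|\ge(1-\theta)|X|\qquad\text{whenever }|X|\le2s.$$

Taking $|X|=2$ shows that two distinct nodes then have the same image under at most a fraction $2\theta$ of the maps.

**Proposition 3.3.** *Let $s\ge1$ be an integer and $0<\theta<1$. A list of $M=\lceil3\theta^{-1}\log n\rceil$ independent uniform maps $V\to[N]$, where $N=\lceil12s/\theta\rceil$, is $(s,\theta)$-expanding with probability $1-O(n^{-2})$.*

**Proof.** Fix $X$ with $|X|=k\le2s$, and reveal the $Mk$ values on $X$ one at a time. Given the past, each repeats an earlier value of the same map with probability at most $2s/N\le\theta/6$. Failure on $X$ requires at least $j=\lceil\theta Mk\rceil$ repeats. This has probability at most $\binom{Mk}{j}(\theta/6)^j\le(e/6)^j\le n^{-3k}$. Summing over $X$ gives the result. □

**Proposition 3.4.** *Let $U$ be a nonempty set with $|U|\le n^2$, and let $k\ge1$ be an integer. There are lists $\mathcal P$ of maps $U\to[B]$ and $\mathcal Q$ of maps $U\to[B']$, with $|\mathcal P||\mathcal Q|=O(k\log^2n)$ and $BB'=O(k\log n)$, that have the following property. For every $X\subseteq U$ with $|X|\le k$ there are $p\in\mathcal P$ and $q_1,\dots,q_B\in\mathcal Q$ such that each $q_b$ is injective on $X\cap p^{-1}(b)$. Uniform random lists succeed with probability $1-O(n^{-2})$.*

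**Proof.** We may assume $k\le|U|$ and consider only $|X|=k$. Put $\ell=\lceil\log 2k\rceil\le k$, $B=\lceil k/\ell\rceil$, $L=6\ell$ and $B'=L^2$.

A random $p$ takes some value at least $L$ times on $X$ with probability at most $B\binom kLB^{-L}\le B(e/6)^L\le2^{-5\ell}$. There are at most $n^{2k}$ sets $X$. Thus, except with probability $n^{-3k}$, a list of $\lceil(k/\ell)\log n\rceil$ maps contains for each $X$ a map $p$ with $|X\cap p^{-1}(b)|<L$ for all $b$.

A random $q$ is injective on a given set of at most $L$ elements with probability at least $1/2$. Thus, except with probability $n^{2L}n^{-3L}$, a list of $\lceil3L\log n\rceil$ maps contains an injective map for every such set. The size bounds follow from $\ell=O(\log n)$. □

We call the sets $p^{-1}(b)\cap q^{-1}(b')$ the *cells*. There are $O(k^2\log^3n)$ of them. For every $X$ with $|X|\le k$, the set $U$ has a partition into cells that each contain at most one element of $X$.

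> **Construction of $\mathcal K$.** Put $s=r+r^2\Delta$. By Proposition 3.3, take an $(s,1/12)$-expanding list $\mathcal H$ and a $(1,1/12)$-expanding list $\mathcal H'$. Let $\mathcal K_0$ consist of the sets $h^{-1}(c)\cap h'^{-1}(c')$ with $h\in\mathcal H$ and $h'\in\mathcal H'$. Let $\mathcal S$ be the family of cells for $U=V$ and $k=r$. Define
> $$\mathcal K=\{S\cap S'\cap R:\ S,S'\in\mathcal S,\ R\in\mathcal K_0\}.$$

Then $|\mathcal K_0|=O(s\log^2n)$ and $|\mathcal K|=O(\Delta r^6\log^8n)$. We shall repeatedly use the fact that a nonnegative function of $v$ depending only on $(h(v),h'(v))$, for one pair $(h,h')$, lies in $\operatorname{cone}\mathcal K_0$.

The next statement is an interpolation property. The proof of inequality (6) follows the method of [15].

**Proposition 3.5.** *Let $T\subseteq V$ with $|T|\le s$, and let $\beta\in[-1,1]^T$. There are functions $\rho_h$, $h\in\mathcal H$, with values in $[-3/2,3/2]$, such that $\rho(v)=\mathbb E_h\,\rho_h(h(v))$ satisfies $\rho=\beta$ on $T$ and $|\rho|\le1/2$ outside $T$.*

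**Proof.** For $y\in\mathbb R^V$ put

$$\nu(y)=\mathbb E_h\sum_c\Big|\sum_{v:\,h(v)=c}y_v\Big|.$$

Order the nodes as $v_1,\dots,v_n$ by nonincreasing $|y_v|$, and let $X$ consist of the first $\min\{s,n\}$. Let $\gamma_i$ be the fraction of maps $h$ under which $v_i$ has the same image as an earlier node of $X$.

We claim that $\gamma_1+\dots+\gamma_k\le k/6$ for every $k$. For $k\le2s$, expansion of $\{v_1,\dots,v_k\}$ bounds the sum by $k/12$. For $k>2s$, split $v_{s+1},\dots,v_k$ into at most $k/s$ blocks $Y$ of at most $s$ nodes. Expansion bounds the sum of the $\gamma_i$ over each $X\cup Y$ by $s/6$, and the claim follows. Summation by parts now gives $\sum_i\gamma_i|y_{v_i}|\le\|y\|_1/6$.

In each class $h^{-1}(c)$ that meets $X$, bound the absolute value of the sum from below by the absolute value of its first term minus those of the other terms. Discard the remaining classes. This yields

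$$\nu(y)\ge\sum_{v_i\in X}(1-\gamma_i)|y_{v_i}|-\sum_{i=1}^n\gamma_i|y_{v_i}|\ge\|y_X\|_1-\tfrac13\|y\|_1.$$

Since $\|y_T\|_1\le\|y_X\|_1$, we obtain

$$\|y_T\|_1\le\tfrac32\nu(y)+\tfrac12\|y_{V\setminus T}\|_1.\tag{6}$$

Let $Z$ be the set of vectors $\rho+\xi$, where the $\rho_h$ take values in $[-3/2,3/2]$, $\xi=0$ on $T$, and $|\xi|\le1/2$. It is compact and convex, and $\max_{\zeta\in Z}\langle\zeta,y\rangle$ is the right-hand side of (6). Extend $\beta$ by zero outside $T$. Then $\langle\beta,y\rangle\le\|y_T\|_1$ for all $y$, so no hyperplane strictly separates $\beta$ from $Z$. Hence $\beta\in Z$, as required. □

We now build the labels for single nodes.

**Proposition 3.6.** *There are functions $\varphi_{w,T}:V\to\mathbb R$, defined for all $w\in T\subseteq V$ with $|T|\le s$, such that:*

*(a) $\varphi_{w,T}$ equals 0 at $w$, equals 1 on $T\setminus\{w\}$, and is at least 1 outside $T$;*

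*(b) $\varphi_{w,T}$ and $2-\varphi_{w,T}$ lie in $\operatorname{cone}\mathcal K_0$;*

*(c) $1+\varphi_{u,T}-\varphi_{w,T'}\in\operatorname{cone}\mathcal K_0$ whenever $u\in T'\setminus\{w\}$.*

**Proof.** Brackets denote the 0/1 value of a condition. Put

$$\kappa_w(v)=\mathbb E_h\mathbb E_{h'}[h(v)=h(w)]\,[h'(v)=h'(w)].$$

Then $\kappa_w(w)=1$, and $0\le\kappa_w(v)\le1/36$ for $v\ne w$. Apply Proposition 3.5 with $\beta_w=1$ and $\beta_v=1-18\kappa_w(v)$ for $v\in T\setminus\{w\}$. Define

$$\varphi_{w,T}=1-\kappa_w+\frac{1-\rho}{18}.$$

The values on $T$ are as stated in (a). Outside $T$ we have $(1-\rho)/18\ge1/36\ge\kappa_w$, which completes (a).

The function $\varphi_{w,T}$ is the average over $(h,h')$ of

$$\varphi^{hh'}_{w,T}(v)=1-[h(v)=h(w)]\,[h'(v)=h'(w)]+\frac{1-\rho_h(h(v))}{18}.$$

The last term depends only on $h(v)$ and lies in $[-1/36,5/36]$, an interval of length $1/6$. Thus $2-\varphi^{hh'}_{w,T}\ge0$. Also $\varphi^{hh'}_{w,T}(v)-\varphi^{hh'}_{w,T}(w)\ge0$, since this difference is 0 or 1 if $h(v)=h(w)$ and at least $5/6$ otherwise. Averaging, and using $\varphi_{w,T}(w)=0$, proves (b).

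For (c), put $\sigma=1+\varphi_{u,T}-\varphi_{w,T'}$. By (a), $\sigma(u)=0$. Hence $\sigma$ is the average of the functions

$$\sigma^{hh'}(v)=\big(\varphi^{hh'}_{u,T}(v)-\varphi^{hh'}_{u,T}(u)\big)-\big(\varphi^{hh'}_{w,T'}(v)-\varphi^{hh'}_{w,T'}(u)\big).$$

Write

$$I_h(v)=[h(v)\ne h(u)],\qquad J_{h'}(v)=[h'(v)\ne h'(u)],\qquad\delta_{hh'}=[h(u)=h(w)]\,[h'(u)=h'(w)].$$

The first difference in $\sigma^{hh'}$ is at least $\max\{I_h,J_{h'}\}-I_h/6$, hence at least $(I_h+J_{h'})/2-I_h/6$. The second is at most $\delta_{hh'}(I_h+J_{h'})+I_h/6$. Therefore

$$\sigma^{hh'}-\big(\tfrac16-\delta_{hh'}\big)(I_h+J_{h'})\ge0.$$

The left-hand side depends only on $(h(v),h'(v))$, so it lies in $\operatorname{cone}\mathcal K_0$. The average of the subtracted terms is

$$\mathbb E_h\Big(\big(\tfrac16-\mathbb E_{h'}\delta_{hh'}\big)I_h\Big)+\mathbb E_{h'}\Big(\big(\tfrac16-\mathbb E_h\delta_{hh'}\big)J_{h'}\Big).$$

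The distinct nodes $u$ and $w$ have the same image under at most one sixth of the maps of either list. So the coefficients of the $I_h$ and $J_{h'}$ are nonnegative, and this function also lies in $\operatorname{cone}\mathcal K_0$. Adding the two parts proves (c). □

**Proof of Lemma 3.2.** The family of the $n$ singletons always works, with $F_C=1-\mathbf 1_C$. It therefore suffices to verify the family constructed above and to take the smaller of the two. Fixing all the maps gives a partition of $V$ into members of $\mathcal K$, so $1\in\operatorname{cone}\mathcal K$.

For a cluster $C$, let $T_C$ be the union of $C$ and the clusters adjacent to it. At most $r\Delta$ edges leave $C$, so $|T_C|\le s$. Choose a partition $\Pi_C\subseteq\mathcal S$ of $V$ whose cells each contain at most one node of $C$. Define

$$\psi_{C,S}=\begin{cases}\varphi_{w,T_C}&\text{if }S\cap C=\{w\},\\1&\text{if }S\cap C=\emptyset,\end{cases}\qquad\qquad F_C=\sum_{S\in\Pi_C}\mathbf 1_S\,\psi_{C,S}.$$

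For $S,S'\in\mathcal S$, multiplication by $\mathbf 1_{S\cap S'}$ maps $\operatorname{cone}\mathcal K_0$ into $\operatorname{cone}\mathcal K$. Hence $F_C\in\operatorname{span}\mathcal K$ by Proposition 3.6(b), and (i) follows from Proposition 3.6(a).

If $C$ and $C'$ are adjacent, then

$$1+F_C-F_{C'}=\sum_{S\in\Pi_C}\sum_{S'\in\Pi_{C'}}\mathbf 1_{S\cap S'}\,\big(1+\psi_{C,S}-\psi_{C',S'}\big).$$

Each function in parentheses has one of the forms

$$1,\qquad\varphi_{u,T_C},\qquad2-\varphi_{w,T_{C'}},\qquad1+\varphi_{u,T_C}-\varphi_{w,T_{C'}},$$

with $u\in C$ and $w\in C'$. As $C\subseteq T_{C'}\setminus C'$, all four lie in $\operatorname{cone}\mathcal K_0$ by Proposition 3.6. This proves (ii). The probability bound comes from Propositions 3.3 and 3.4. □

The main result follows.

**Theorem 3.7.** *Suppose that every feasible cluster has at most $r$ nodes, and let $\mathcal K$ be given by Lemma 3.2. Then* (CIP) *has size $O(n^2+m\min\{n,\Delta r^6\log^8n\})$, and*

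$$\operatorname{val}(\overline{\mathrm{IP}})\le\operatorname{val}(\overline{\mathrm{CIP}})\le\operatorname{val}(\mathrm{CIP})=\operatorname{val}(\mathrm{IP}).$$

**Proof.** Let $(x,z,\lambda)$ be feasible for $(\overline{\mathrm{CIP}})$. Constraint (5) and Proposition 3.1 give $x\le x^{(1)}$, so $g_u(x^{(1)})\le g_u(x)\le0$. By Proposition 2.1, $x^{(1)}$ is feasible for $(\overline{\mathrm{IP}})$, costs no more than $x$, and is binary if $x_E$ is. This proves the first inequality, and also $\operatorname{val}(\mathrm{IP})\le\operatorname{val}(\mathrm{CIP})$.

Conversely, let $x$ describe a feasible partition. Choose $z$ so that $f_v=F_C$ for every node $v$ of each cluster $C$. Then (3) and (5) follow from Lemma 3.2(i). For an edge inside a cluster, (4) holds with $\lambda_{vwS}=0$. For an edge between clusters, Lemma 3.2(ii) supplies the multipliers. Thus $x$ extends to a feasible point of (CIP). □

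**Corollary 3.8.** *If $r$ is fixed and $\Delta\le\sqrt n/\log^4n$, the conclusion of Theorem 3.7 holds with size $O(n^2)$.*

**Proof.** Use $m\le n\Delta/2$. □

The saving is not obtained at the price of dense rows. Each node lies in $O(r^2\log^6n)$ members of $\mathcal K$, so each of the constraints (3)–(5) has $O(r^2\log^6n)$ nonzero coefficients, all equal to $\pm1$.

Finally, the same saving cannot be obtained by deleting triangle inequalities.

**Proposition 3.9.** *Let $k\ge3$, and let $G$ be the graph on $[k]^3$ in which two nodes are adjacent if they differ in exactly one coordinate. Suppose that a subset $\mathcal R$ of the inequalities (1) preserves $\operatorname{val}(\overline{\mathrm{IP}})$ for all instances on $G$ with $r=5$. Then $|\mathcal R|\ge(k-2)\binom n2=\Omega(n^{7/3})$, whereas* (CIP) *has size $O(n^2)$.*

**Proof.** Since $\Delta<3n^{1/3}$, the bound for (CIP) follows from Theorem 3.7.

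Suppose that $\mathcal R$ is smaller than stated. Then, for some pair $uw$, it contains $x_{uw}\le x_{uv}+x_{vw}$ for fewer than $k-2$ nodes $v$. For each $a\in[k]\setminus\{u_1,w_1\}$, deleting repetitions from

$$u,\ (a,u_2,u_3),\ (a,w_2,u_3),\ (a,w_2,w_3),\ w$$

gives a path with at most five nodes. These paths have disjoint interiors, so one of them, $P$, avoids all those nodes $v$.

Give length $6m$ to the edges of $P$ and length 1 to the others. Put

$$\mathcal G(y)=\max\Big\{\sum_vy_v-5,\ \ 5y_u+y_w-5\Big\}.$$

The constraint $g_u\le0$ forces $x_{uw}=1$, so $\operatorname{val}(\overline{\mathrm{IP}})\ge6m$.

For two nodes of $P$, let $x$ be one fifth of the number of edges of $P$ between them, and let $x$ equal 1 on all other pairs. This point satisfies (1). Now raise $x_{uw}$ to 1. The only inequalities that can fail are $x_{uw}\le x_{uv}+x_{vw}$ with $v$ interior to $P$, and they are not in $\mathcal R$.

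For each node $v$, the vector $y=(1-x_{vv'})_{v'\in V}$ has at most five nonzero entries. It has $y_w=0$ if $v=u$, and $y_u\le4/5$ otherwise. Hence (2) holds. The cost of $x$ is at most $\frac45\cdot6m+m<6m$, a contradiction. □

## 4. Extension to graphs of arbitrary degree

The degree entered Section 3 because labels had to be exact on adjacent clusters. Allowing a small error removes it. The labels below are in the spirit of Bourgain's distances to random sets [16], with the sets taken from a superimposed code [17].

Given $0<\varepsilon<1$, take a $(1,\varepsilon/(2r))$-expanding list $\mathcal H$ from Proposition 3.3. Let $\mathcal K$ consist of the $O(r^2\varepsilon^{-2}\log n)$ sets $h^{-1}(c)$. Let $(\mathrm{CIP}_\varepsilon)$ be the compressed model for this family, with (5) replaced by $(1-\varepsilon)x_{uv}\le f_v(u)$.

**Theorem 4.1.** *If every feasible cluster has at most $r$ nodes, then $(\mathrm{CIP}_\varepsilon)$ has size $O(n^2+mr^2\varepsilon^{-2}\log n)$, and*

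$$(1-\varepsilon)\operatorname{val}(\overline{\mathrm{IP}})\le\operatorname{val}(\overline{\mathrm{CIP}_\varepsilon})\le\operatorname{val}(\mathrm{CIP}_\varepsilon)=\operatorname{val}(\mathrm{IP}).$$

**Proof.** Given a feasible partition, put $F_C(u)=\mathbb E_h[h(u)\notin h(C)]$. This function vanishes on $C$ and is at least $1-|C|\varepsilon/r\ge1-\varepsilon$ elsewhere. Both $F_C$ and $1-F_{C'}$ lie in $\operatorname{cone}\mathcal K$, hence so does $1+F_C-F_{C'}$. As in Theorem 3.7, the partition extends to a feasible point.

Conversely, by Proposition 3.1 every feasible point of the relaxation satisfies $x\le x^{(\alpha)}$ with $\alpha=1/(1-\varepsilon)$. So $x^{(\alpha)}$ is feasible for $(\overline{\mathrm{IP}})$, and its cost is at most $\alpha$ times that of $x$. If $x_E$ is binary, then $x^{(\alpha)}=x^{(1)}$ is binary and costs no more than $x$. □

## 5. Applications to special cases of GPP-SC

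For GPKC and GPCC the pair variables can be removed altogether. We treat both problems at once. Let $\mathcal A$ be a set of *items*, namely the singletons for GPKC and the edges for GPCC. Item $A$ has a weight $c_A\in\mathbb Z_+$ of at most $\omega\ge1$ bits, and $W\ge0$. Throughout this section, constraint (2) is

$$\sum_{A\in\mathcal A}c_A\max_{v\in A}(1-x_{uv})\le W,\qquad u\in V.\tag{7}$$

Let $k\ge1$ be an integer such that any $k+1$ items weigh more than $W$ in total.

For $x\in[0,1]^E$, put $d_x(u,A)=\min_{v\in A}d_x(u,v)$ and $\pi_u(A)=\max\{0,1-d_x(u,A)\}$. Consider the condition

$$\sum_{A\in\mathcal A}c_A\pi_u(A)\le W,\qquad u\in V.\tag{8}$$

For GPKC this is the spreading condition of Even, Naor, Rao and Schieber [18]. The edge part of a feasible point of $(\overline{\mathrm{IP}})$ satisfies (8), since (1) gives $x_{uv}\le d_x(u,v)$. Conversely, if $x$ satisfies (8), then $x^{(1)}$ satisfies (1) and (7) at no greater cost. Thus minimizing $\sum_el_ex_e$ under (8) gives $\operatorname{val}(\overline{\mathrm{IP}})$ over $[0,1]^E$, and $\operatorname{val}(\mathrm{IP})$ over $\{0,1\}^E$.

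Fix an integer $s\ge1$, and apply Proposition 3.4 to $U=\mathcal A$ and sets of at most $s$ items. For a cell $S$ and $0\le i<\omega$, let $S^i$ be the set of items of $S$ whose weight has its bit of value $2^i$ equal to 1. Write $S(p,b,q,b')=p^{-1}(b)\cap q^{-1}(b')$. The hashed model is

$$
(\mathrm{HIP}_s)\quad\begin{cases}
\min\ \sum_{e\in E}l_ex_e\\
y_{u,S,i}\ge1 & \text{if }u\text{ lies in an item of }S^i\qquad(9)\\
y_{v,S,i}\le y_{w,S,i}+x_{vw} & (v,w)\in\vec E,\ \text{all }S,i\qquad(10)\\
\sum_{b'}\sum_i2^i\,y_{u,S(p,b,q,b'),i}\le\tau_{upb} & \text{all }u,p,b,q\qquad(11)\\
\sum_b\tau_{upb}\le W & \text{all }u,p\qquad(12)\\
y\ge0,\quad x\in\{0,1\}^E.
\end{cases}
$$

It is entirely linear, and its total size is $O(m\omega s^2\log^3n)$.

**Lemma 5.1.** *Every $x\in[0,1]^E$ satisfying (8) extends to a feasible point of $(\overline{\mathrm{HIP}_s})$. Conversely, every feasible point of $(\overline{\mathrm{HIP}_s})$ has the following properties, for each node $u$.*

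*(a) $\sum_{A\in X}c_A\pi_u(A)\le W$ for every set $X$ of at most $s$ items.*

*(b) If $j\ge2$ is an integer and $s\ge j(k+1)$, then fewer than $j(k+1)$ items satisfy $d_x(u,A)\le1-1/j$.*

*(c) If $s\ge2(k+1)$, then at most $(2k+1)(1+|R_u|)$ items satisfy $\pi_u(A)>0$. Here $R_u$ is the set of nodes $w$ with $d_x(u,w)>1/2$ that have a neighbor $v$ with $d_x(u,v)\le1/2$.*

**Proof.** Given (8), take $y_{u,S,i}=\max_{A\in S^i}\pi_u(A)$, or 0 if $S^i$ is empty, and $\tau_{upb}=\sum_{p(A)=b}c_A\pi_u(A)$. Then (9) and (10) follow from the properties of $d_x$. Constraint (11) holds because a maximum of nonnegative terms is at most their sum, and (12) is (8).

Now take a feasible point. Constraints (9), (10) and $y\ge0$ give $y_{u,S,i}\ge\pi_u(A)$ for all $A\in S^i$. Given $X$, choose $p,q_1,\dots,q_B$ as in Proposition 3.4. The items of $X\cap p^{-1}(b)$ lie in distinct cells $S(p,b,q_b,b')$. Hence (11) gives

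$$\sum_{A\in X\cap p^{-1}(b)}c_A\pi_u(A)\le\tau_{upb}.$$

Summing over $b$ proves (a).

Any $j(k+1)$ items weigh more than $jW$. If they all had $\pi_u(A)\ge1/j$, they would violate (a). This proves (b).

By (b) with $j=2$, at most $2k+1$ items lie within distance $1/2$ of any given node. Suppose that $1/2<d_x(u,A)<1$. On a shortest path from $u$ to $A$, the first node $w$ with $d_x(u,w)>1/2$ belongs to $R_u$ and satisfies $d_x(w,A)<1/2$. So every item with $\pi_u(A)>0$ is within distance $1/2$ of $u$ or of a node of $R_u$, which proves (c). □

**Corollary 5.2.** *Let $j\ge2$ be an integer and $s\ge j(k+1)$. Then $\operatorname{val}(\mathrm{HIP}_s)=\operatorname{val}(\mathrm{IP})$, and*

$$(1-1/j)\operatorname{val}(\overline{\mathrm{IP}})\le\operatorname{val}(\overline{\mathrm{HIP}_s})\le\operatorname{val}(\overline{\mathrm{IP}}).$$

*In particular, for $0<\varepsilon<1$ a factor $1-\varepsilon$ is obtained with size $O(m\omega k^2\varepsilon^{-2}\log^3n)$, for all degrees.*

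**Proof.** The upper bounds follow from the first assertion of Lemma 5.1. For the lower bounds, take a feasible point of the relaxation and put $\alpha=j/(j-1)$. At $x^{(\alpha)}$, the term of $A$ in (7) is at most $c_A\pi_u(A)$, and it vanishes if $d_x(u,A)\ge1-1/j$. Thus $x^{(\alpha)}$ satisfies (7), by parts (a) and (b). Proposition 2.1 completes the proof. □

### 5.1. Knapsack constraints (GPKC)

Here (7) is the usual linear knapsack constraint of the Node–Node model, and one can take $k=r$.

**Theorem 5.3.** *For GPKC, with $k$ and $\omega$ as above, let $s=(2k+1)\big(1+(2k+1)\Delta\big)$. Then $(\mathrm{HIP}_s)$ has size $O(m\omega k^4\Delta^2\log^3n)$, and*

$$\operatorname{val}(\mathrm{HIP}_s)=\operatorname{val}(\mathrm{IP}),\qquad\operatorname{val}(\overline{\mathrm{HIP}_s})=\operatorname{val}(\overline{\mathrm{IP}}).$$

**Proof.** Take a feasible point of the relaxation. By Lemma 5.1(b), at most $2k+1$ nodes are within distance $1/2$ of $u$, so $|R_u|\le(2k+1)\Delta$. By (c), at most $s$ terms of (8) are nonzero, and then (a) gives (8). The projection of $(\overline{\mathrm{HIP}_s})$ on $x$ is therefore exactly the subset of $[0,1]^E$ defined by (8). □

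### 5.2. Capacity constraints (GPCC)

In [1] the quadratic capacity constraints are linearized by Fortet's method [19]. This introduces a variable for each product $x_{uv}x_{uw}$ with $vw\in E$. Its most favorable feasible value is $\min\{x_{uv},x_{uw}\}$, and substituting that value gives (7). Thus $(\overline{\mathrm{IP}})$ has the value of the linearized relaxation of [1]. The hashed model needs none of these $nm$ product variables.

**Theorem 5.4.** *For GPCC in the form (7), with $k$ and $\omega$ as above, let $s=(2k+1)(2k+2)$. Then $(\mathrm{HIP}_s)$ has size $O(m\omega k^4\log^3n)$, and*

$$\operatorname{val}(\mathrm{HIP}_s)=\operatorname{val}(\mathrm{IP}),\qquad\operatorname{val}(\overline{\mathrm{HIP}_s})=\operatorname{val}(\overline{\mathrm{IP}}).$$

**Proof.** Take a feasible point of the relaxation. Each $w\in R_u$ is an end of an edge $vw$ with $d_x(u,v)\le1/2$. Distinct nodes $w$ give distinct edges, and these edges are items within distance $1/2$ of $u$. Hence $|R_u|\le2k+1$ by Lemma 5.1(b). We conclude as in Theorem 5.3. □

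## 6. Conclusions and perspectives

For every monotone set constraint whose feasible clusters have at most $r$ nodes, the $O(nm)$ triangle inequalities of [1] can be replaced by a system of size $O(n^2+m\Delta r^6\log^8n)$ without weakening the relaxation. For GPKC and linearized GPCC the term $n^2$ disappears as well, and the size is nearly linear in $m$ when $k$, $\omega$ and, for GPKC, $\Delta$ are polylogarithmic in $n$.

These results are asymptotic. The constants and exponents are large, and we have not tested the models numerically. It would be useful to lower the exponent of $r$ and to find deterministic constructions of the same size. We do not know whether the factor $\Delta$ in Theorem 3.7 is necessary, and we have not treated upper bounds on the number of clusters.
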